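\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\spd}{\mathsf{sp}}
\newcommand{\spp}{\mathsf{sp}_{\mathrm{peak}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\md}[1]{\lVert #1\rVert_1}
\newcommand{\vv}[1]{\boldsymbol{#1}}

\title{The Single-Peaked Dimension of Manhattan Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
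\maketitle

\begin{abstract}
In a $d$-Manhattan preference profile, voters and alternatives are points of $\R^d$, and the voters rank the alternatives by $\ell_1$-distance. Chen, N\"ollenburg, Simola, Villedieu, and Wallinger proved that every such profile is $2^{d-1}$-dimensional single-peaked, and they asked whether $d$ dimensions suffice.

We show that $2^{d-1}$ is optimal for every $d$. This holds for the hereditary definition of multidimensional single-peakedness that they use, and also for the more permissive definition that only constrains triples containing a voter's favorite alternative. Under either definition, for $d\ge3$, a smallest $d$-Manhattan profile that needs more than $d$ dimensions has exactly $2^{2^{d-1}}+1$ alternatives.

For the hereditary definition we obtain more. With $n$ voters and $m$ alternatives, the worst-case dimension is $\min\{n,\,2^{d-1},\,(1+o(1))\log_2\log_2 m\}$. Under an arbitrary norm, with any number of alternatives, it is $\min\{n,F\}$ if the unit ball is a polytope with $2F$ facets, and $n$ otherwise. As a by-product, we obtain a single-crossing profile with three voters that is not $2$-Manhattan, which answers another question of Chen et al.
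\end{abstract}

\section{Introduction}\label{sec:intro}

There are two common ways of saying that the preferences in an election are driven by few issues. The first is metric: voters and alternatives are points of $\R^d$, and voters rank the alternatives by distance. For the $\ell_1$-distance, which adds up the disagreements on the individual issues, this gives the \emph{$d$-Manhattan} profiles. The second is ordinal and extends the single-peakedness of Black~\cite{Black}. Each of $k$ issues is a linear order of the alternatives, called an \emph{axis}, and one requires that
\begin{equation}\tag{$*$}\label{eq:star}
\text{if $a$ is between $b$ and $c$ on every axis, then no voter prefers both $b$ and $c$ to $a$.}
\end{equation}
This is the \emph{hereditary} form of $k$-dimensional single-peakedness, due to Elkind, Lackner, and Peters~\cite{ELP}. The older \emph{peak-based} form imposes~\eqref{eq:star} only on voters whose favorite alternative is $b$. It was introduced for product domains by Barber\`a, Gul, and Stacchetti~\cite{BGS}, and Sui, Francois-Nienaber, and Boutilier~\cite{Sui} studied it for arbitrary finite sets of alternatives.

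One might expect the two models to count issues in about the same way. Indeed, if every point of $\R^d$ were an alternative, then the favorite of a Manhattan voter would be her own location, and the $d$ coordinates would satisfy the peak-based condition. With finitely many alternatives this argument fails, and we ask how many axes are then needed.

Chen et al.~\cite{Chen} showed that every profile with $n$ voters and $m$ alternatives is $\min\{n,m-1\}$-Manhattan, in analogy with the Euclidean result of Bogomolnaia and Laslier~\cite{BL}; see~\cite{ZC} for further work on other norms. They also proved that, in the hereditary sense, $d$ axes suffice for profiles arising from the $\ell_\infty$-distance in $\R^d$ (the \emph{$d$-Max} profiles), and that $2^{d-1}$ axes suffice for $d$-Manhattan profiles~\cite[Section~6]{Chen}. They left open whether $2^{d-1}$ can be replaced by $d$. Escoffier, Spanjaard, and Tydrichov\'a~\cite{EST} showed that up to $2^d$ alternatives can be ranked last in a $d$-Manhattan profile, but only $2d$ in a $d$-Max profile. Their example is far too small to settle the question, since $k$ axes suffice for \emph{every} profile with at most $2^{2^{k-1}}$ alternatives~\cite[Theorem~3.21]{ELP}. We are not aware of an earlier $d$-Manhattan profile that needs more than $d$ axes.

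\paragraph{Our contribution.}
We prove that the bound $2^{d-1}$ cannot be lowered for any $d$, under either definition.

For the hereditary definition, the example is easy to state. The alternatives are the points $(x,y)$ of a large square grid, and voter $i$ ranks them by $x+(i-1)y$. With $N$ voters this profile is $(\lceil\log_2N\rceil+1)$-Manhattan, yet it needs $N$ axes, one for each voter (Theorem~\ref{thm:grid}). The grid is small enough to determine the worst case in terms of $n$, $d$, and $m$ simultaneously, up to an additive $O(\log\log\log m)$ in the term that depends on $m$ (Theorem~\ref{thm:nmd}). The profile is also single-crossing, so for $N=3$ it answers in the negative the question from~\cite{Chen} of whether three single-crossing voters are always $2$-Manhattan (Corollary~\ref{cor:sc}). The same method gives the exact worst case for $n$ voters under every norm (Theorem~\ref{thm:norms}).

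For the peak-based definition, we first determine the smallest number of alternatives for which $d$ axes fail when $d\geq3$. It is the same under both definitions, and it is $17$ for $d=3$ (Theorem~\ref{thm:small}). We then nest many grids at different scales to obtain a $d$-Manhattan profile that needs $2^{d-1}$ axes even in the peak-based sense (Theorem~\ref{thm:peak}).

We borrow two classical ideas. Labeling an element by the sign patterns under which it sees other elements comes from the multidimensional Erd\H{o}s--Szekeres theorem of de~Bruijn (see~\cite{Kruskal,AFK}). We use it to make each voter's comparisons a Boolean function of the comparisons on the axes, as in the Boolean dimension of posets~\cite{NP}. The recursion behind Theorem~\ref{thm:peak} is modeled on the constructions of triangle-free graphs of large chromatic number by Zykov~\cite{Zykov} and Tutte~\cite{Descartes}.

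\paragraph{Paper structure.}
Section~\ref{sec:prelim} contains the definitions and the known upper bounds. Section~\ref{sec:net} develops the forbidden substructure on which both exponential lower bounds rest. Section~\ref{sec:her} treats the hereditary definition, Section~\ref{sec:small} the smallest examples, and Section~\ref{sec:peak} the peak-based definition. Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $[t]=\{1,\dots,t\}$, and logarithms are to base $2$. For $\vv x\in\R^d$, the $j$th coordinate is $\vv x[j]$ and the vector of the signs of the coordinates is $\sgn(\vv x)$. A \emph{profile} $\PP$ consists of a finite set $\A$ of alternatives and voters $v_1,\dots,v_n$, where $v_i$ has a strict linear order $\succ_i$ on $\A$. A voter's \emph{peak} is her most-preferred alternative. A profile is \emph{single-crossing} if the voters can be ordered so that the preference between any two alternatives changes at most once along this order.

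\paragraph{Embeddings.}
A profile is \emph{embeddable} under a norm on $\R^d$ if its voters and alternatives can be mapped to $\R^d$ so that $a\succ_i b$ holds exactly when $v_i$ is strictly closer to $a$ than to $b$. It is \emph{$d$-Manhattan} if this is possible for $\md{\cdot}$, and \emph{$d$-Max} if it is possible for $\lVert\cdot\rVert_\infty$. We often use that
\begin{equation}\label{eq:linear}
\md{\vv v-\vv x}=\vv s\cdot\vv v-\vv s\cdot\vv x\qquad\text{if }\sgn(\vv v-\vv x)=\vv s\in\{-1,1\}^d .
\end{equation}
Ties in our constructions can be ignored.

\begin{observation}\label{obs:ties}
For every placement of finitely many voters and alternatives in $\R^d$, there is a $d$-Manhattan profile in which a voter prefers $a$ to $b$ whenever she is placed strictly closer to $a$ than to $b$.
\end{observation}

\begin{proof}
Perturb the alternatives one at a time, so that each avoids the finitely many spheres that are centered at a voter and pass through an earlier alternative. Small enough perturbations preserve all strict inequalities.
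\end{proof}

\paragraph{Axes.}
An \emph{axis} is a linear order of $\A$. Given $k$ axes and distinct $a,b\in\A$, let $\tau(a,b)\in\{-1,1\}^k$ have $j$th entry $1$ if $a$ precedes $b$ on the $j$th axis, and $-1$ otherwise. Thus $\tau(b,a)=-\tau(a,b)$. For distinct $a,b,c$, we say that $a$ is \emph{between} $b$ and $c$ if $\tau(b,a)=\tau(a,c)$.

\begin{definition}[\cite{ELP,Sui}]
A profile is \emph{hereditarily single-peaked} on a tuple of axes if, whenever $a$ is between $b$ and $c$, no voter prefers both $b$ and $c$ to $a$. It is \emph{peak-based single-peaked} on the tuple if, whenever $a$ is between $b$ and $c$, no voter with peak $b$ prefers $c$ to $a$. We write $\spd(\PP)$ and $\spp(\PP)$, respectively, for the least number $k\ge1$ of axes for which this can be achieved.
\end{definition}

Clearly $\spp(\PP)\le\spd(\PP)$, and both properties survive the addition of further axes. The next lemma is known~\cite{Kruskal,AFK,ELP}; we include its short proof.

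\begin{lemma}\label{lem:es}
A set of $m$ alternatives admits $k$ axes on which no alternative is between two others if and only if $m\le2^{2^{k-1}}$.
\end{lemma}

\begin{proof}
Let $R=2^{k-1}$, and let $\vv\sigma_1,\dots,\vv\sigma_R$ be the vectors in $\{-1,1\}^k$ with last entry $1$. For distinct $x,y\in\{0,1\}^R$ that first differ in position $r$, put $\tau(x,y)=(y_r-x_r)\vv\sigma_r$. This defines $k$ lexicographic orders. An equality $\tau(b,a)=\tau(a,c)$ would give $a_r-b_r=c_r-a_r\ne0$ for some $r$, which is impossible. This handles $m\le 2^R$.

Now let $m>2^R$ and fix $k$ axes. Label each $a$ with the set of all $\tau(b,a)$ such that $b$ precedes $a$ on the last axis. Two alternatives $a$ and $c$ get the same label, say with $a$ preceding $c$ on the last axis. Then $\tau(a,c)$ belongs to the label of $a$, so $\tau(b,a)=\tau(a,c)$ for some $b$.
\end{proof}

We collect the known upper bounds. Part~(iii) is the argument that Chen et al.~\cite{Chen} give for $\ell_1$, where $F=2^{d-1}$, and for $\ell_\infty$, where $F=d$.

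\begin{proposition}\label{prop:upper}
Let $\PP$ have $n\ge1$ voters and $m\ge2$ alternatives. Then
(i)~$\spd(\PP)\le n$;
(ii)~$\spd(\PP)\le\lceil\log\log m\rceil+1$; and
(iii)~$\spd(\PP)\le F$ if $\PP$ is embeddable under a norm whose unit ball is a polytope with $2F$ facets.
\end{proposition}

\begin{proof}
For (i), use the voters' orders as axes. Part~(ii) follows from Lemma~\ref{lem:es}. For (iii), write the norm as $\lVert\vv x\rVert=\max_{j\in[F]}|\vv\varphi_j\cdot\vv x|$, and let the $j$th axis sort the embedded alternatives $\vv x$ by $\vv\varphi_j\cdot\vv x$, with ties broken arbitrarily. Let $\vv a$ be between $\vv b$ and $\vv c$, and let $\vv v$ be a voter. For each $j$ we have $|\vv\varphi_j\cdot(\vv a-\vv v)|\le\max\{|\vv\varphi_j\cdot(\vv b-\vv v)|,|\vv\varphi_j\cdot(\vv c-\vv v)|\}$. Hence $\lVert\vv a-\vv v\rVert\le\max\{\lVert\vv b-\vv v\rVert,\lVert\vv c-\vv v\rVert\}$.
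\end{proof}

\section{A Forbidden Substructure for $N-1$ Axes}\label{sec:net}

In this section, we show that $N-1$ axes cannot keep track of $N$ families of parallel lines in a dense subset of a grid. No voters are involved yet. Let $N\ge2$ and $M,\kappa\ge1$ be integers.

\begin{definition}[Nets]
Let $f_1,\dots,f_N\colon X\to\Z$ be functions on a finite set $X$. An \emph{$i$-line} is a non-empty set of the form $f_i^{-1}(h)$, and $h$ is its \emph{value}. The functions form an \emph{$(M,\kappa)$-net} if there are at most $M^N$ $i$-lines for each $i$, and if for $i\ne i'$ every $i$-line meets every $i'$-line in at most $\kappa$ elements.
\end{definition}

The restriction of an $(M,\kappa)$-net to a subset of $X$ is again an $(M,\kappa)$-net.

\begin{definition}[Pivots]
Suppose that $X\subseteq\A$ and that axes on $\A$ are given. A \emph{pivot} for the $i$-line of value $h$ is an alternative $q\in\A$ such that
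\[
\tau(a,q)\ne\tau(b,q)\qquad\text{for all }a,b\in X\setminus\{q\}\text{ with }f_i(a)>h=f_i(b).
\]
\end{definition}

A pivot need not belong to $X$, which will matter in Section~\ref{sec:peak}.

\begin{lemma}\label{lem:net}
Let $N-1$ axes on $\A$ and an $(M,\kappa)$-net $f_1,\dots,f_N$ on $X\subseteq\A$ be given. If every line has a pivot, then $|X|\le17\kappa N^7M^{2N-1}$.
\end{lemma}

\begin{proof}
The idea is to cut the axes into short intervals. The pivots force a typical line to be concentrated in a few of them. As there are more directions than axes, some intervals must then serve two directions at once, and they are too short to do so for many elements.

Let $\mu=|X|$; we may assume $\mu\ge M$. Partition each axis into at most $M$ intervals, called \emph{slabs}, each containing at most $\lceil\mu/M\rceil\le2\mu/M$ elements of $X$. We regard slabs of different axes as different, so every alternative lies in exactly $N-1$ slabs. A \emph{cell} is a non-empty intersection of $X$ with one slab of each axis. There are at most $M^{N-1}$ cells.

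Call an $i$-line \emph{exceptional} if its value is the maximum of $f_i$ on some cell. There are at most $NM^{N-1}$ exceptional lines in total. Every line has at most $\kappa M^N$ elements, because it is covered by the lines of another direction. So the exceptional lines contain at most $\kappa NM^{2N-1}$ elements.

For each non-exceptional line $L$, fix a pivot $q$, and call the $N-1$ slabs containing $q$ the \emph{slabs of $L$}. These slabs cover $L$. Indeed, let $L$ be an $i$-line of value $h$, and let $b\in L$. As $L$ is not exceptional, the cell of $b$ contains some $a$ with $f_i(a)>h$. If $b$ shared no slab with $q$, then on each axis $a$ and $b$ would lie in a common interval that avoids $q$. This would give $a,b\ne q$ and $\tau(a,q)=\tau(b,q)$, although $q$ is a pivot.

Put $\rho=\mu/(2N^2M^N)$, and call a line $L$ \emph{heavy} in a slab $S$ if $|L\cap S|\ge\rho$. Mark all elements of exceptional lines. Then, for each non-exceptional line $L$ and each slab $S$ of $L$ in which $L$ is not heavy, mark all elements of $L\cap S$. This second step marks at most $NM^N\cdot(N-1)\rho\le\mu/2$ elements.

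Let $b\in X$ be unmarked. For each $i\in[N]$, the $i$-line through $b$ is heavy in some slab containing $b$. Only $N-1$ slabs contain $b$. Hence there are a slab $S$ and indices $i\ne i'$ such that the $i$-line and the $i'$-line through $b$ are both heavy in $S$. For fixed $S$ and $i$, the $i$-lines are disjoint, so at most $(2\mu/M)/\rho=4N^2M^{N-1}$ of them are heavy in $S$. Summing over $S$ and $\{i,i'\}$, the number of unmarked elements is at most
\[
(N-1)M\cdot\binom N2\cdot\kappa\,\bigl(4N^2M^{N-1}\bigr)^2\le8\kappa N^7M^{2N-1}.
\]
Altogether $\mu\le\mu/2+\kappa(N+8N^7)M^{2N-1}$. The lemma follows since $2N\le N^7$.
\end{proof}

From now on, let
\[
K=2^{N2^{N-1}}
\]
denote the number of subsets of $[N]\times\{-1,1\}^{N-1}$. We will color alternatives with such subsets and apply Lemma~\ref{lem:net} to a largest color class. The following net is large enough for this purpose.

\begin{example}\label{ex:grid}
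Let $M=32N^9K$, $W=M^N/N$, and $G=\{0,\dots,W-1\}^2$. For $i\in[N]$, put
\[
f_i(x,y)=x+(i-1)y\qquad\text{and}\qquad g_i(x,y)=f_i(x,y)+y/W .
\]
On $G$, the function $g_i$ is injective and $\lfloor g_i\rfloor=f_i$. Each $f_i$ takes at most $NW=M^N$ values, and any two of the $f_i$ determine $(x,y)$. So $f_1,\dots,f_N$ form an $(M,1)$-net on $G$, and
\begin{equation}\label{eq:large}
|G|/K=32N^7M^{2N-1}>17N^7M^{2N-1}.
\end{equation}
Since $5+9\log N\le14N\le7N2^{N-1}$, we also have
\begin{equation}\label{eq:size}
\log|G|\le2N\bigl(5+9\log N+N2^{N-1}\bigr)\le N^22^{N+3}.
\end{equation}
\end{example}

\section{Tight Bounds for Hereditary Single-Peakedness}\label{sec:her}

We first show that voters who follow the directions of a large net need one axis each.

\begin{lemma}\label{lem:her}
Let $\PP$ have $N\ge2$ voters, and let $f_1,\dots,f_N$ be an $(M,\kappa)$-net on $\A$ such that $f_i(a)>f_i(b)$ implies $a\succ_ib$. If $|\A|/K>17\kappa N^7M^{2N-1}$, then $\spd(\PP)=N$.
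\end{lemma}

\begin{proof}
By Proposition~\ref{prop:upper}(i), it suffices to rule out that $\PP$ is hereditarily single-peaked on $N-1$ axes. Suppose that it is, and color each alternative $a$ with the set
\[
I(a)=\{(i,\tau(b,a)) : i\in[N],\ b\succ_ia\}.
\]
No color contains both $(i,\vv\sigma)$ and $(i,-\vv\sigma)$, since otherwise some $a$ would be between two alternatives that $v_i$ prefers to $a$. Let $X$ be a largest color class, and let $I$ be its color.

Consider an $i$-line of $X$ of value $h$, and let $q$ be the element of this line that $v_i$ ranks highest. Let $a,b\in X\setminus\{q\}$ satisfy $f_i(a)>h=f_i(b)$. Then $a\succ_iq\succ_ib$, so $I$ contains both $(i,\tau(a,q))$ and $(i,\tau(q,b))$. Hence $\tau(a,q)\ne-\tau(q,b)=\tau(b,q)$, and $q$ is a pivot. Thus every line of $X$ has a pivot. As $|X|\ge|\A|/K$, this contradicts Lemma~\ref{lem:net}.
\end{proof}

\subsection{The Grid Profile}\label{sec:grid}

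Let $\GG_N$ be the profile on the set $G$ of Example~\ref{ex:grid} in which voter $v_i$, for $i\in[N]$, ranks the alternatives by decreasing $g_i$.

To embed it, let $2^{d-1}\ge N$. For $i\in[N]$, define $\vv s_i\in\{-1,1\}^d$ as follows: $\vv s_i[d]=1$, and for $j<d$ we have $\vv s_i[j]=1$ exactly if $2^{j-1}$ occurs in the binary expansion of $i-1$. Define the linear map $J\colon\R^2\to\R^d$ by
\begin{equation}\label{eq:J}
J(x,y)=\tfrac12\Bigl(y,\ 2y,\ \dots,\ 2^{d-2}y,\ \ 2x+\bigl(2^{d-1}-1+\tfrac2W\bigr)y\Bigr).
\end{equation}
Since $\sum_{j<d}\vv s_i[j]2^{j-1}=2(i-1)-(2^{d-1}-1)$, we obtain
\begin{equation}\label{eq:sJ}
\vv s_i\cdot J(a)=g_i(a)\qquad\text{for all }i\in[N]\text{ and }a\in G.
\end{equation}

\begin{theorem}\label{thm:grid}
For every $N\ge2$, the profile $\GG_N$ satisfies $\spd(\GG_N)=N$, and it is $d$-Manhattan if and only if $2^{d-1}\ge N$. In particular, for every $d\ge2$, some $d$-Manhattan profile $\PP$ with $2^{d-1}$ voters has $\spd(\PP)=2^{d-1}$.
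\end{theorem}

\begin{proof}
The equality $\spd(\GG_N)=N$ follows from Lemma~\ref{lem:her} and~\eqref{eq:large}. By Proposition~\ref{prop:upper}(iii), the condition $2^{d-1}\ge N$ is therefore necessary. If it holds, place each $a\in G$ at $J(a)$ and each $v_i$ at $T\vv s_i$, where $T>\max_{a\in G}\md{J(a)}$. By~\eqref{eq:linear} and~\eqref{eq:sJ}, the distance from $v_i$ to $a$ is $dT-g_i(a)$, as required.
\end{proof}

It follows that the three bounds of Proposition~\ref{prop:upper} together are close to the truth in all ranges of the parameters.

\begin{theorem}\label{thm:nmd}
Let $d,n\ge1$, $m\ge4$, and $\lambda=\log\log m$. Let $k$ be the maximum of $\spd(\PP)$ over all $d$-Manhattan profiles $\PP$ with at most $n$ voters and at most $m$ alternatives. Then
\[
\min\bigl\{n,\ 2^{d-1},\ \lfloor\lambda-2\log\lambda\rfloor-3\bigr\}\ \le\ k\ \le\ \min\bigl\{n,\ 2^{d-1},\ \lceil\lambda\rceil+1\bigr\}.
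\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. Let $N$ be the left-hand side; we may assume $N\ge2$. As $N\le\lambda$, inequality~\eqref{eq:size} gives $\log\log|G|\le N+2\log N+3\le\lambda$. So $\GG_N$ has at most $m$ alternatives and at most $n$ voters, and Theorem~\ref{thm:grid} applies.
\end{proof}

\begin{corollary}\label{cor:sc}
For every $N\ge2$, there is a single-crossing profile with $N$ voters that is not $(N-1)$-Max. There is a single-crossing profile with three voters that is not $2$-Manhattan.
\end{corollary}

\begin{proof}
For fixed $a,b\in G$, the difference $g_i(a)-g_i(b)$ is an affine function of $i$, so $\GG_N$ is single-crossing. It is not $(N-1)$-Max by Theorem~\ref{thm:grid} and Proposition~\ref{prop:upper}(iii). By Theorem~\ref{thm:grid}, the profile $\GG_3$ is not $2$-Manhattan.
\end{proof}

\subsection{Other Norms}

The grid can be adapted to any family of directions, which shows that Proposition~\ref{prop:upper}(iii) is tight for every norm.

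\begin{theorem}\label{thm:norms}
Fix a norm on $\R^d$. Let $2F$ be the number of facets of its unit ball if this ball is a polytope, and let $F=\infty$ otherwise. For every $n\ge1$, the maximum of $\spd(\PP)$ over all embeddable profiles $\PP$ with at most $n$ voters is $\min\{n,F\}$.
\end{theorem}

\begin{proof}
Let $N=\min\{n,F\}$. By Proposition~\ref{prop:upper}, only the lower bound for $N\ge2$ needs a proof. Write $\lVert\vv x\rVert=\max_{\vv\varphi\in D}\vv\varphi\cdot\vv x$, where $D$ is the dual unit ball. A point $\vv\varphi\in D$ is \emph{exposed} by $\vv u\ne\vv 0$ if it is the unique maximizer of $\vv\varphi\cdot\vv u$ over $D$. In that case, the norm has the unique subgradient $\vv\varphi$ at $\vv u$, so it is differentiable there with gradient $\vv\varphi$~\cite[Theorem~25.1]{Rock}. By homogeneity,
\begin{equation}\label{eq:limit}
\lVert T\vv u-\vv x\rVert-T\lVert\vv u\rVert\to-\vv\varphi\cdot\vv x\qquad(T\to\infty).
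\end{equation}
If $F$ is finite, then $D$ has $2F$ vertices, all exposed. Otherwise $D$ is not a polytope. It then has infinitely many exposed points, since by Straszewicz's theorem a compact convex set is the closed convex hull of its exposed points~\cite[Section~18]{Rock}. A line through the origin contains only two boundary points of $D$. So in both cases there are pairwise linearly independent points $\vv\varphi_1,\dots,\vv\varphi_N\in D$, exposed by some $\vv u_1,\dots,\vv u_N$.

Choose a linear map $H\colon\R^2\to\R^d$ such that the linear forms $\ell_i(a)=\vv\varphi_i\cdot H(a)$ are pairwise linearly independent and do not vanish on $\Z^2\setminus\{(0,0)\}$. This is possible because each of these countably many conditions fails only on the zero set of a non-zero polynomial in the entries of $H$. Scale $H$ so that all coefficients of the $\ell_i$ have absolute value at most $1/2$.

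Let $\A=\{0,\dots,M^N-1\}^2$ for a large integer $M$. Then $\ell_i(\A)$ lies in an interval of length $M^N-1$, so $\lfloor\ell_i\rfloor$ takes at most $M^N$ values on $\A$. For $i\ne i'$, prescribing $\lfloor\ell_i\rfloor$ and $\lfloor\ell_{i'}\rfloor$ confines a point to a translate of a fixed parallelogram. Hence the functions $\lfloor\ell_i\rfloor$ form an $(M,\kappa)$-net with $\kappa$ independent of $M$, and we may take $M>17\kappa N^7K$.

Place each $a\in\A$ at $H(a)$ and each $v_i$ at $T\vv u_i$. For large $T$, by~\eqref{eq:limit}, voter $v_i$ ranks $\A$ by decreasing $\ell_i$. Since $|\A|=M^{2N}$, Lemma~\ref{lem:her} shows that this profile needs $N$ axes.
\end{proof}

\section{Smallest $d$-Manhattan Profiles That Need More Than $d$ Axes}\label{sec:small}

For $d\le2$ we have $2^{d-1}=d$, so $d$ axes always suffice. In this section, we show that for $d\ge3$ they fail as early as Lemma~\ref{lem:es} permits. Our example is an all-triples worst-diverse configuration in the terminology of~\cite{Chen}, with additional control over the peaks.

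\begin{theorem}\label{thm:small}
Let $d\ge3$. The least number of alternatives in a $d$-Manhattan profile $\PP$ with $\spp(\PP)>d$ is $2^{2^{d-1}}+1$. The same holds with $\spd$ in place of $\spp$.
\end{theorem}

\begin{proof}
Let $R=2^{d-1}$. By Lemma~\ref{lem:es} and Observation~\ref{obs:ties}, it suffices to place $2^R+1$ alternatives and some voters so that the following holds: for all distinct $a,b,c$, some voter has $b$ or $c$ as her unique nearest alternative and is strictly closer to both of them than to $a$.

Let $\vv\sigma_1,\dots,\vv\sigma_R$ be the vectors in $\{-1,1\}^d$ with last entry $1$. Obtain $\vv u_r$ from $\vv\sigma_r$ by multiplying its first entry by $d-2$. Let $\varepsilon>0$ be sufficiently small, and let $\vv e_1,\dots,\vv e_d$ be the unit vectors. The alternatives are
\[
\vv z=3\vv e_1\qquad\text{and}\qquad\vv p_x=\sum_{r=1}^R\varepsilon^rx_r\vv u_r\quad\text{for }x\in\{0,1\}^R,
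\]
where $\md{\vv p_x}<1/2$. The voters are placed at all points $\vv p_x$, at all points $\vv p_x\pm\vv e_j$, and at all points of $\{3\}\times\{-1,1\}^{d-1}$.

If $x$ and $y$ first differ in position $r$, then $\vv\Delta=\vv p_y-\vv p_x$ equals $\pm\varepsilon^r(\vv u_r+O(\varepsilon))$. The entries of $\vv u_r$ have absolute values $d-2,1,\dots,1$, which sum to $2d-3$. Hence $\sgn(\vv\Delta)=(y_r-x_r)\vv\sigma_r$, and
\begin{align}
|\vv\Delta[j]|&<\tfrac12\md{\vv\Delta}&&\text{for all }j,\label{eq:one}\\
|\vv\Delta[1]|+|\vv\Delta[j]|&>\tfrac12\md{\vv\Delta}&&\text{for all }j\ne1.\label{eq:two}
\end{align}
For $\gamma\in\{-1,1\}$, the distance from the voter at $\vv p_x+\gamma\vv e_j$ to $\vv p_y$ is
\begin{equation}\label{eq:dist}
1-\gamma\vv\Delta[j]+\sum_{i\ne j}|\vv\Delta[i]| .
\end{equation}
This exceeds $1$ by~\eqref{eq:one}, and so does her distance to $\vv z$. Thus her peak is $\vv p_x$.

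Every triple of alternatives consists of a \emph{close pair} $\vv p_y,\vv p_{y'}$ and an \emph{outlier}. The outlier is either $\vv z$, or a point $\vv p_x$ such that $x$ differs from $y$ and $y'$ before these differ from each other. If $a$ is the outlier, then the voter at $\vv p_y$ is as required. So let $a=\vv p_y$ and $\vv\Delta=\vv p_{y'}-\vv p_y$. We need a voter whose peak is the outlier and who is closer to $\vv p_{y'}$ than to $\vv p_y$.

\begin{description}
\item[Case 1: The outlier is $\vv z$.] Take the voter at $(3,\sgn\vv\Delta[2],\dots,\sgn\vv\Delta[d])$. Her distance to $\vv z$ is $d-1$, and her other distances exceed $d+1$. By~\eqref{eq:linear}, her distance to $\vv p_{y'}$ minus her distance to $\vv p_y$ is $-\vv\Delta[1]-\sum_{j>1}|\vv\Delta[j]|$. This is negative by~\eqref{eq:one}.

\item[Case 2: The outlier is $\vv p_x$.] Let $\vv\sigma=\sgn(\vv p_y-\vv p_x)=\sgn(\vv p_{y'}-\vv p_x)$. The vectors $\vv\sigma$ and $\sgn(\vv\Delta)$ come from different positions $r$, so $\vv\sigma[l]\vv\Delta[l]<0$ for some $l$. Choose $j\ne l$ with $1\in\{j,l\}$, and take the voter at $\vv p_x+\sgn(\vv\Delta[j])\vv e_j$. Applying~\eqref{eq:dist} to $y'$ and to $y$, her distance to $\vv p_{y'}$ minus her distance to $\vv p_y$ is
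\[
-|\vv\Delta[j]|+\sum_{i\ne j}\vv\sigma[i]\vv\Delta[i]\ \le\ \md{\vv\Delta}-2|\vv\Delta[j]|-2|\vv\Delta[l]| .
\]
This is negative by~\eqref{eq:two}.\qedhere
\end{description}
\end{proof}

\section{Tight Bounds for Peak-Based Single-Peakedness}\label{sec:peak}

The proof of Lemma~\ref{lem:her} uses triples far below a voter's peak, on which the peak-based definition is silent. We now show that the answer is nevertheless the same.

\begin{theorem}\label{thm:peak}
For every $d\ge1$, there is a $d$-Manhattan profile $\PP$ with $\spp(\PP)=2^{d-1}$.
\end{theorem}

By Proposition~\ref{prop:upper}(iii), we only have to prove the lower bound. The case $d=1$ is trivial. For $d=2$, take the three cyclic shifts of an order on three alternatives. Every profile with three alternatives is $2$-Manhattan~\cite[Theorem~2]{Chen}, and one axis fails because its middle alternative is ranked last by some voter. The case $d=3$ follows from Theorem~\ref{thm:small}.

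For the rest of this section, let $d\ge4$ and $N=2^{d-1}$. We use $G$, $W$, $f_i$, and $g_i$ from Example~\ref{ex:grid}, and $\vv s_i$ and $J$ from Section~\ref{sec:grid}. All distances are Manhattan distances. Let $\Lambda=\{(i,h):i\in[N],\ h\in f_i(G)\}$ index the lines of $G$.

\subsection{The Gadget}

We surround a small copy of the grid with one \emph{probe} for each line. A grid point on the upper side of the $i$-line will be the peak of a voter who ranks all points $\vv x$ near the probe by $\vv s_i\cdot\vv x$. The remaining grid points will lose against the probe according to that same linear form.

\begin{lemma}\label{lem:gadget}
There are $\delta>0$, grid points $\vv p_a$ $(a\in G)$, and probes $\vv z_{i,h}$ $((i,h)\in\Lambda)$ in $\R^d$, all at pairwise distance more than $4\delta$, with the following properties. Let $B_{i,h}$ be the closed ball of radius $\delta$ around $\vv z_{i,h}$. For all $(i,h)\in\Lambda$ and $a\in G$:
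\begin{enumerate}
\item[(i)] If $f_i(a)\le h$, then $\vv s_i\cdot\vv p_a<\vv s_i\cdot\vv x$ for all $\vv x\in B_{i,h}$.
\item[(ii)] If $f_i(a)>h$, then there is a point $\vv v_{a,i,h}$ with $\sgn(\vv v_{a,i,h}-\vv x)=\vv s_i$ for all $\vv x\in B_{i,h}$, which is strictly closer to $\vv p_a$ than to any other grid point and to any point of any of the balls.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\vv x=(\vv x',\vv x'')$ with $\vv x'\in\R^2$ and $\vv x''\in\R^{d-2}$. As $d\ge4$, the first three coordinates of $J(x,y)$ in~\eqref{eq:J} are $y/2$, $y$, and $2y$. Moreover, $J(x,0)=(0,\dots,0,x)$. Hence
\begin{equation}\label{eq:flat}
\md{J(a)'-J(b)'}<\md{J(a)''-J(b)''}\qquad\text{for all distinct }a,b\in G.
\end{equation}
For each $(i,h)\in\Lambda$, choose $\vv w_{i,h}$ with $\sgn(\vv w_{i,h})=\vv s_i$ and $\md{\vv w_{i,h}'}=\md{\vv w_{i,h}''}=1$, in such a way that the vectors $\vv w_{i,h}'$ are pairwise distinct. Put $\theta_h=h+1-1/(2W)$. Then $g_i(a)<\theta_h$ if $f_i(a)\le h$, and $g_i(a)>\theta_h$ if $f_i(a)>h$. For a sufficiently small $\eta>0$, define
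\[
\vv p_a=\eta J(a)\qquad\text{and}\qquad\vv z_{i,h}=\bigl(\vv w_{i,h}',\ -(1-\eta\theta_h)\vv w_{i,h}''\bigr).
\]
These points are pairwise distinct. It suffices to prove (i) and (ii) with each ball replaced by its center: this gives finitely many strict inequalities, which persist for small $\delta$.

We have $\vv s_i\cdot\vv z_{i,h}=\eta\theta_h$, and $\vv s_i\cdot\vv p_a=\eta g_i(a)$ by~\eqref{eq:sJ}. This proves~(i).

For (ii), let $f_i(a)>h$, abbreviate $\vv w=\vv w_{i,h}$ and $\vv z=\vv z_{i,h}$, and consider $\vv u=(\vv w',\vv p_a'')$. As $\eta$ is small, $\sgn(\vv w'-\vv p_a')=\vv s_i'$ and $\sgn(\vv p_a''-\vv z'')=\vv s_i''$. In particular, $\md{\vv u-\vv p_a}=1-\vv s_i'\cdot\vv p_a'$. All probes and all other grid points are farther from $\vv u$:
\begin{itemize}
\item For the probe $\vv z$, we have $\md{\vv u-\vv z}=\vv s_i''\cdot\vv p_a''+1-\eta\theta_h$. This exceeds $\md{\vv u-\vv p_a}$ by $\eta(g_i(a)-\theta_h)>0$.
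\item As $\eta\to0$, the distance from $\vv u$ to another probe $\vv z_{j,l}$ tends to $\md{\vv w'-\vv w_{j,l}'}+1>1$, whereas $\md{\vv u-\vv p_a}$ tends to $1$.
\item For $b\ne a$, the triangle inequality and~\eqref{eq:flat} give
\[
\md{\vv u-\vv p_b}\ge\md{\vv w'-\vv p_a'}-\md{\vv p_a'-\vv p_b'}+\md{\vv p_a''-\vv p_b''}>\md{\vv u-\vv p_a}.
\]
\end{itemize}
With $\eta$ fixed, let $\vv v_{a,i,h}=((1+\xi)\vv w',\vv p_a'')$ for a small $\xi>0$. The strict inequalities above remain valid, and $\vv v_{a,i,h}-\vv z=(\xi\vv w',\vv p_a''-\vv z'')$ has sign vector $\vv s_i$.
\end{proof}

\subsection{The Recursive Instance}

We define placements $Z_1,Z_2,\dots$ of alternatives and voters. The placement $Z_1$ has one alternative and no voters. The placement $Z_{r+1}$ consists of
\begin{itemize}
\item an alternative at each point $\vv p_a$, which together form the \emph{grid} of $Z_{r+1}$;
\item a voter at each point $\vv v_{a,i,h}$; and
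\item for each $(i,h)\in\Lambda$, a copy of $Z_r$, scaled by a positive factor and translated so that all its alternatives and voters lie in $B_{i,h}$.
\end{itemize}
We call each such copy a \emph{piece}. Its \emph{label} is $(i,h)$, and its \emph{parent grid} is the grid of $Z_{r+1}$. Pieces inside the copies count as pieces too, and keep their own labels and parent grids. We identify every grid with $G$, so that the $f_i$ are defined on it.

Let $\PP$ be the $d$-Manhattan profile that Observation~\ref{obs:ties} yields from $Z_{K+1}$. For an alternative $a$, let $\vv a$ denote its position in $Z_{K+1}$.

\begin{claim}\label{clm:AB}
Let $Y$ be a piece with label $(i,h)$, and let $a$ belong to its parent grid.
\begin{enumerate}
\item[(i)] If $f_i(a)\le h$, then $\vv s_i\cdot\vv a<\vv s_i\cdot\vv q$ for every alternative $q$ of $Y$.
\item[(ii)] If $f_i(a)>h$, then some voter of $\PP$ has peak $a$ and prefers $q$ to $b$ for all alternatives $q,b$ of $Y$ with $\vv s_i\cdot\vv q>\vv s_i\cdot\vv b$.
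\end{enumerate}
\end{claim}

\begin{proof}
In the step that creates the piece, both statements hold by Lemma~\ref{lem:gadget} and~\eqref{eq:linear}. They are invariant under translation and positive scaling. Later steps do not change peaks, because a voter inside a ball is at distance at most $2\delta$ from the alternatives in this ball and at distance more than $2\delta$ from all others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:peak} for $d\ge4$]
Suppose that $\PP$ is peak-based single-peaked on $N-1$ axes. We color each alternative $q$ with the set $I(q)$ of all pairs $(i,\tau(t,q))$ such that some piece containing $q$ has a label $(i,h)$ and has $t$ in its parent grid with $f_i(t)>h$. There are at most $K$ colors. We will show that there are also at least $K+1$.

\smallskip\noindent\emph{Step 1: Alternatives of equal color provide pivots.}
Let $Y$ be a piece with label $(i,h)$, and let $q$ be an alternative of $Y$. Let $a$ and $b$ belong to the parent grid of $Y$, have the same color as $q$, and satisfy $f_i(a)>h=f_i(b)$. We show that $\tau(a,q)\ne\tau(b,q)$.

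Assume that $\tau(a,q)=\tau(b,q)$. By definition, $(i,\tau(a,q))\in I(q)$, so $(i,\tau(b,q))\in I(b)$. This means that $b$ lies in a piece $Y^*$ with some label $(i,h^*)$ whose parent grid contains an alternative $t$ with
\[
f_i(t)>h^*\qquad\text{and}\qquad\tau(t,b)=\tau(b,q).
\]
A piece that contains an element of the parent grid of $Y$ contains all of $Y$. Hence $b$ and $q$ lie in $Y^*$, while $t$ does not. Claim~\ref{clm:AB}(i), applied to $Y$ and $b$, gives $\vv s_i\cdot\vv q>\vv s_i\cdot\vv b$. Claim~\ref{clm:AB}(ii), applied to $Y^*$ and $t$, now gives a voter with peak $t$ who prefers $q$ to $b$. This is impossible, because $b$ is between $t$ and $q$.

\smallskip\noindent\emph{Step 2: Every level needs a new color.}
We show by induction on $r\in[K+1]$ that every copy of $Z_r$ in the construction, including $Z_{K+1}$ itself, has at least $r$ colors. This is clear for $r=1$.

Suppose that some copy of $Z_{r+1}$ has at most $r$ colors. Each of the copies of $Z_r$ at its probes has at least $r$ colors, and hence has all of them. Let $X$ be a largest color class within the grid of this copy of $Z_{r+1}$, so that $|X|\ge|G|/K$. For each $(i,h)\in\Lambda$, the copy of $Z_r$ with label $(i,h)$ contains an alternative $q$ with the color of $X$. By Step~1, if $X$ has an $i$-line of value $h$, then $q$ is a pivot for it. So every line of $X$ has a pivot, which contradicts Lemma~\ref{lem:net} and~\eqref{eq:large}.

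Thus $Z_{K+1}$ has at least $K+1$ colors. This contradiction shows that $\spp(\PP)\ge N$.
\end{proof}

\section{Conclusion}\label{sec:concl}

In the worst case, $d$ Manhattan dimensions correspond to exactly $2^{d-1}$ single-peaked axes, under both the hereditary and the peak-based definition. For the hereditary definition, the quantity that governs the worst case under any norm is the number of facets of the unit ball.

The remaining questions concern the size of the examples. We do not know whether the term $2\log\lambda$ in Theorem~\ref{thm:nmd} can be replaced by a constant. The profile of Theorem~\ref{thm:peak} is far larger than the grid profile, and we have not determined the peak-based worst case as a function of $n$ and $m$, or for general norms. Finally, the three-voter profile of Corollary~\ref{cor:sc} is very large, and it would be interesting to find a smallest one.

\end{document}
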